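# Semismoothness in degenerate parametrized quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-dimensional quasi-variational inequalities with convex inequality constraints and a parameter, without assuming a constraint qualification, strong regularity or local uniqueness. For data of class $C^k$ we give a condition on their Taylor polynomial of degree $k$ under which every Lipschitz selection of the solution map is semismooth at the reference point. Linear independence and strong regularity imply this condition with $k=1$. The condition characterizes the Taylor polynomials which force the set of Fritz John points to be semismooth\*, and it fails only on a set of codimension at least $k$. As a consequence, under Slater's condition, Lipschitz dependence on the parameter and on canonical perturbations implies semismoothness, even when the solution is not piecewise smooth.

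**Keywords**

Quasi-variational inequality, semismoothness, degenerate constraints, Kuo's condition, genericity.

## 1 INTRODUCTION

Newton and bundle methods can be applied to problems governed by a quasi-variational inequality (QVI) if its solution is a semismooth function of the parameter. Outrata (1996, Thm. 4) proved this property when the active constraint gradients are linearly independent and the Karush–Kuhn–Tucker (KKT) system is strongly regular in the sense of Robinson (1980).

Later work has followed three main lines. The first consists of semismooth implicit function theorems (Gowda, 2004; Meng, Sun and Zhao, 2005), which retain an invertibility assumption. More generally, Gfrerer and Outrata (2024) pass from a semismooth\* inclusion to its solution map under a qualification condition. The second line treats nonlinear programs and variational inequalities under the Mangasarian–Fromovitz and constant rank conditions, together with a second-order or orientation condition, and yields piecewise smooth solutions (Ralph and Dempe, 1995; Luo, Pang and Ralph, 1996). The third assumes tame data, for instance polynomials; then Lipschitz continuity suffices (Bolte, Daniilidis and Lewis, 2009). For general smooth data it does not suffice, because the graph of any Lipschitz function is the zero set of a $C^\infty$ function.

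In this paper both assumptions of Outrata are replaced by a condition (K$_k$) on the derivatives of order at most $k$ at the reference point. We obtain the following results.

- Under (K$_k$), every Lipschitz selection of the solution map is directionally differentiable (Section 2) and semismooth (Section 3). Solutions and multipliers may be nonunique, and KKT multipliers need not exist. Outrata's theorem is a special case with $k=1$.
- A Taylor polynomial satisfies (K$_k$) if and only if the set of Fritz John points is semismooth\* for all $C^k$ data having this polynomial (Section 4).
- The polynomials violating (K$_k$) form a set of codimension at least $k$. For sufficiently smooth data and almost all affine perturbations, every Lipschitz selection is strongly semismooth everywhere (Section 4).

Section 5 contains examples and numerical consequences. The existence of a Lipschitz selection is always an assumption. Without linear independence, Lipschitz stability cannot in general be decided from derivatives of a fixed order (Klatte and Kummer, 2005).

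The method comes from singularity theory. For equations, (K$_k$) is the condition of Kuo (1972) for $v$-sufficiency of jets; see Trotman and Wilson (1999) for its connection with stratifications. The necessity proof adapts the construction of Bochnak and Łojasiewicz (1971). The genericity result follows ideas of Thom (1964) and of Kurdyka, Orro and Simon (2000). Critical points were described through a fixed subset of a jet space by Jongen, Jonker and Twilt (1986), and curve selection was used to prove semismoothness by Bolte, Daniilidis and Lewis (2009).

We write $\partial f$ for Clarke's generalized Jacobian, and $\widehat N_\Omega$, $N_\Omega$ for the regular and limiting normal cones.

**Definition 1** (Qi and Sun, 1993; Gfrerer and Outrata, 2021). A map $f$, Lipschitz near $x_0$, is *semismooth* at $x_0$ if it is directionally differentiable there and
$$\max_{V\in\partial f(x)}\|f(x)-f(x_0)-V(x-x_0)\|=o(\|x-x_0\|).$$
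It is semismooth *of order* $\gamma$ if this quantity is $O(\|x-x_0\|^{1+\gamma})$, and *strongly semismooth* if $\gamma=1$. A set $\Omega$ is *semismooth\** at $w_0\in\Omega$ if, for each $\varepsilon>0$,
$$|\langle\zeta,w-w_0\rangle|\le\varepsilon\|\zeta\|\,\|w-w_0\|$$
for all $w\in\Omega$ near $w_0$ and all $\zeta\in N_\Omega(w)$.

Superscripts denote components of vectors and columns of matrices. We use the standard theory of semialgebraic sets: quantifier elimination, semialgebraic choice, cell decomposition and dimension (Bochnak, Coste and Roy, 1998). In particular, a semialgebraic function $\varphi(\tau)$ has a limit, possibly infinite, as $\tau\downarrow0$. If this limit is finite, then $\tau\varphi'(\tau)\to0$. If it is zero, then $\varphi(\tau)=O(\tau^\gamma)$ for some $\gamma>0$.

## 2 ERROR BOUNDS AND DIRECTIONAL DERIVATIVES

Let $\mathcal A\subset\mathbb R^n$ be open, $F:\mathcal A\times\mathbb R^m\to\mathbb R^m$ and $G=(g^1,\dots,g^s):\mathcal A\times\mathbb R^m\times\mathbb R^m\to\mathbb R^s$. Each $g^i$ is convex and continuously differentiable in its third variable. Put $\Gamma(x,y)=\{z\mid G(x,y,z)\le0\}$ and let $S(x)$ be the solution set of the QVI
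$$y\in\Gamma(x,y),\qquad \langle F(x,y),z-y\rangle\ge0\quad\text{for all }z\in\Gamma(x,y).\tag{1}$$

For $w=(x,y)$ let $M(w)$ be the matrix with the columns
$$M^0(w)=F(x,y),\qquad M^i(w)=\nabla_3g^i(x,y,y),\quad i=1,\dots,s,$$
and let $b(w)=G(x,y,y)$. We call $j=(M,b)$ the *data map*. Its values lie in the Euclidean space $\mathbb E=\mathbb R^{m\times(s+1)}\times\mathbb R^s$. We assume that $j$ is of class $C^k$, $k\ge1$. The assumptions $F\in C^1$, $G\in C^2$ of Outrata (1996) give this with $k=1$.

We fix $y_0\in S(x_0)$ and translate the variables so that $(x_0,y_0)=0$. A *Lipschitz selection* is a Lipschitz map $\widetilde S$, defined near $0$, with $\widetilde S(0)=0$ and $\widetilde S(x)\in S(x)$.

Let $\Sigma$ consist of all $(M,b)\in\mathbb E$ with $b\le0$ for which there is a *multiplier* $\lambda=(\lambda^0,\dots,\lambda^s)$ satisfying
$$\lambda\ge0,\qquad\|\lambda\|=1,\qquad M\lambda=0,\qquad\lambda^ib^i=0\quad(i=1,\dots,s).$$
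The set $\Sigma$ and the graph of $N_\Sigma$ are closed and semialgebraic. The set of *Fritz John points* is $Z=j^{-1}(\Sigma)$, and the Fritz John theorem gives $\operatorname{gph}S\subset Z$.

Conversely, a point of $Z$ with $\lambda^0>0$ solves (1). If $\lambda^0=0$, then $y$ minimizes $\sum_{i\ge1}\lambda^ig^i(x,y,\cdot)$ with value zero. Hence $\operatorname{gph}S$ and $Z$ coincide near $0$ in each of the following cases.

- Slater's condition holds, i.e. $G(0,0,z)<0$ for some $z$. Then all multipliers at $0$, and hence at nearby points, have $\lambda^0>0$.
- The $g^i$ are strictly convex in $z$. Then $\lambda^0=0$ forces $\Gamma(x,y)=\{y\}$.

We fix a Whitney stratification of $\Sigma$ into finitely many smooth semialgebraic manifolds.

**Lemma 1.** Let $\sigma=(M,b)\in\Sigma$.

(a) $N_\Sigma(\sigma)$ is orthogonal to the tangent space at $\sigma$ of the stratum containing $\sigma$.

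(b) $\Sigma$ has codimension at least $m$, and $N_\Sigma(\sigma)$ contains a linear subspace of dimension $m$.

(c) Each $\nu\in N_\Sigma(\sigma)$ has the form $(\eta\lambda^{\rm T},\beta)$, where $\lambda$ is a multiplier for $\sigma$ and
$$\lambda^i\langle\eta,M^i\rangle=0\quad(i\ge0),\qquad b^i\beta^i=0,\quad\beta^i\langle\eta,M^i\rangle\ge0\quad(i\ge1).\tag{2}$$

*Proof.* Assertion (a) is clear for regular normals, and Whitney's condition (a) extends it to their limits; cf. Bolte et al. (2007).

For (b), take a multiplier with minimal support $I$. The columns $M^i$, $i\in I$, have rank $|I|-1$, since a second independent kernel vector would allow us to reduce the support. This rank condition has codimension $m-|I|+1$. In addition, at least $|I|-1$ components of $b$ vanish. Thus $\Sigma$ has codimension at least $m$. The points near which $\Sigma$ coincides with a single stratum are dense in $\Sigma$, and at these points $N_\Sigma$ is a subspace of dimension at least $m$. A passage to the limit in the Grassmannian proves (b).

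For (c), let $(H,\beta)$ first be a regular normal, and take any multiplier $\lambda$. We may add to $M$ any matrix annihilating $\lambda$ without leaving $\Sigma$, so $H=\eta\lambda^{\rm T}$. Varying $b^i$ shows that $\beta^i=0$ if $b^i<0$, and $\beta^i\ge0$ if $\lambda^i=0$.

If $i=0$ or $b^i=0$, let $\lambda_t$ arise from $\lambda$ by adding $t$ to its $i$th component. Then
$$\bigl(M-tM^i\lambda_t^{\rm T}/\|\lambda_t\|^2,\ b\bigr)\in\Sigma$$
for small $t\ge0$, and for small $t$ of either sign if $\lambda^i>0$. Hence $\langle\eta,M^i\rangle\ge0$, with equality if $\lambda^i>0$. This proves (2) for regular normals. The relations persist in the limit, because $\|\lambda\|=1$ and $\eta=H\lambda$. $\square$

Let $P$ be the Taylor polynomial of degree $k$ of $j$ at $0$. Our basic assumption concerns $P$ alone:

**(K$_k$)** There is $c>0$ such that
$$\|\nabla P(w)^{\rm T}\nu\|\ge c\|w\|^{k-1}\|\nu\|$$
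whenever $0<\|w\|\le c$, $\sigma\in\Sigma$, $\|\sigma-P(w)\|\le c\|w\|^k$ and $\nu\in N_\Sigma(\sigma)$.

This is a semialgebraic condition on the coefficients of $P$. It fails exactly when there are nonzero $w_i\to0$, points $\sigma_i\in\Sigma$ and unit vectors $\nu_i\in N_\Sigma(\sigma_i)$ with
$$\sigma_i-P(w_i)=o(\|w_i\|^k),\qquad\nabla P(w_i)^{\rm T}\nu_i=o(\|w_i\|^{k-1}).\tag{3}$$
Since $j-P=o(\|w\|^k)$ and $\nabla j-\nabla P=o(\|w\|^{k-1})$, one may replace $P$ by $j$ in (3). For the same reason (K$_k$) implies
$$\|\nabla j(w)^{\rm T}\nu\|\ge\tfrac c2\|w\|^{k-1}\|\nu\|\quad\text{for small }w\in Z\setminus\{0\},\ \nu\in N_\Sigma(j(w)).\tag{4}$$

For $k=1$ there is a simple sufficient test.

**Proposition 2.** Suppose that, for every multiplier $\lambda$ for $j(0)$, the equation
$$\nabla(M\lambda)(0)^{\rm T}\eta+\nabla b(0)^{\rm T}\beta=0\tag{5}$$
and the relations (2) at $j(0)$ imply $(\eta,\beta)=0$. Then (K$_1$) holds. This is the case in each of the following situations.

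(a) The active gradients $\nabla_3g^i(0,0,0)$ are linearly independent and the KKT system is strongly regular.

(b) Slater's condition holds, and the parameter contains components $p\in\mathbb R^s$, $q\in\mathbb R^m$ which enter only as additive terms $-p$ in $G$ and $-q$ in $F$.

*Proof.* If (3) holds with $k=1$, a cluster point $\nu$ of $\{\nu_i\}$ is a unit vector in $N_\Sigma(j(0))$ with $\nabla j(0)^{\rm T}\nu=0$. Lemma 1(c) turns it into a nonzero solution of (2), (5).

In case (b), the $q$- and $p$-components of (5) read $\lambda^0\eta=0$ and $\beta=0$, and we have $\lambda^0>0$.

In case (a), the multiplier is unique and $\lambda^0>0$. After rescaling $\lambda$ and $\eta$ we may take $\lambda^0=1$. Let $I$ be the set of active indices, $J=\{i\in I\mid\lambda^i>0\}$, and let $A$ have the rows $M^i(0)^{\rm T}$, $i\in I$. Put
$$D=\begin{bmatrix}\nabla_y(M\lambda)(0)&A^{\rm T}\\-\nabla_yb_I(0)&0\end{bmatrix},$$
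and let $R$ arise from $D$ by deleting the rows and columns belonging to $I\setminus J$. By Robinson (1980), strong regularity means that $R$ is nonsingular and its Schur complement $\Pi$ in $D$ is a P-matrix.

With $\alpha=A\eta$, relations (2) and (5) give
$$D^{\rm T}(\eta,-\beta_I)=(0,\alpha),\qquad\alpha_J=0,\qquad\beta^i=0\quad(i\notin I).$$
Hence $\alpha_{I\setminus J}=-\Pi^{\rm T}\beta_{I\setminus J}$. If $\beta_{I\setminus J}\ne0$, the P-matrix property yields an index with $\alpha^i\beta^i<0$, contrary to (2). So $\beta_{I\setminus J}=0$, and the nonsingularity of $R$ gives $(\eta,\beta)=0$. $\square$

The role of Robinson's stability theorem is taken over by a weighted error bound.

**Proposition 3.** Under (K$_k$) there is $\kappa$ such that, for all $w$ near $0$,
$$\|w\|^{k-1}\operatorname{dist}(w,Z)\le\kappa\operatorname{dist}(j(w),\Sigma).$$
The same is true with $P$ and $Z_P=P^{-1}(\Sigma)$ in place of $j$ and $Z$.

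*Proof.* Put $\rho(w)=\operatorname{dist}(j(w),\Sigma)$. If the estimate fails, there are $w_i\to0$ with
$$\rho(w_i)<i^{-2}\|w_i\|^{k-1}d_i,\qquad d_i:=\operatorname{dist}(w_i,Z)\in(0,\|w_i\|].$$
Let $u_i$ minimize $\rho(u)+i^{-1}\|w_i\|^{k-1}\|u-w_i\|$ over the ball $\|u-w_i\|\le d_i$. Comparison with $u=w_i$ gives $\rho(u_i)=o(\|w_i\|^k)$ and $\|u_i-w_i\|<d_i/i$. Thus $u_i$ is interior to the ball, $u_i\notin Z$, and $\|u_i\|/\|w_i\|\to1$.

Let $\sigma_i\in\Sigma$ be nearest to $j(u_i)$. Then $\nu_i=(j(u_i)-\sigma_i)/\rho(u_i)$ is a unit normal to $\Sigma$ at $\sigma_i$. The point $u_i$ remains a minimizer when $\rho(u)$ is replaced by $\|j(u)-\sigma_i\|$. Therefore $\|\nabla j(u_i)^{\rm T}\nu_i\|\le\|w_i\|^{k-1}/i$. The triples $(u_i,\sigma_i,\nu_i)$ satisfy (3), a contradiction. The proof for $P$ is identical. $\square$

**Proposition 4.** Under (K$_k$), the sets $Z$ and $Z_P$ have the same contingent cone $C$ at $0$, and $\dim C\le n$. Every Lipschitz selection $\widetilde S$ is directionally differentiable at $0$, with $(h,\widetilde S'(0;h))\in C$ for all $h$.

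*Proof.* For $w\in Z$ we have $\operatorname{dist}(P(w),\Sigma)=o(\|w\|^k)$. Prop. 3 gives $\operatorname{dist}(w,Z_P)=o(\|w\|)$. The roles of $Z$ and $Z_P$ can be interchanged, so their contingent cones coincide. In particular, $C$ is semialgebraic.

Partition $\{w\in Z_P\mid0<\|w\|<c\}$ into finitely many semialgebraic manifolds, each mapped by $P$ into one stratum. By Lemma 1(a), the tangent space of such a manifold at $w$ is orthogonal to $\nabla P(w)^{\rm T}N_\Sigma(P(w))$. This set contains an $m$-dimensional subspace, by Lemma 1(b) and (K$_k$). Hence the manifolds have dimension at most $n$, and
$$\mathcal D=\{(d,t)\mid t>0,\ td\in Z_P,\ \|td\|<c\}$$
has dimension at most $n+1$. Since $C\times\{0\}\subset\operatorname{cl}\mathcal D\setminus\mathcal D$, we obtain $\dim C\le n$.

It follows that $\{v\mid(h,v)\in C\}$ is finite for a dense set of directions $h$. For such $h$, the cluster set of the bounded continuous curve $t\mapsto\widetilde S(th)/t$ as $t\downarrow0$ is connected and lies in this finite set. The curve therefore converges. The maps $h\mapsto\widetilde S(th)/t$ have a common Lipschitz constant, so the convergence extends to all $h$. $\square$

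## 3 JACOBIANS OF SELECTIONS AND SEMISMOOTHNESS

The graph of a selection may be only a part of $Z$, so the usual estimates for normals to $Z$ do not apply to it directly. A dimension count overcomes this difficulty.

**Proposition 5.** Assume (K$_k$) and let $\widetilde S$ be a Lipschitz selection. For almost all $x$ near $0$, with $w=(x,\widetilde S(x))$,
$$(-\nabla\widetilde S(x)^{\rm T}\xi,\ \xi)\in\nabla j(w)^{\rm T}N_\Sigma(j(w))\quad\text{for all }\xi\in\mathbb R^m.\tag{6}$$

*Proof.* The preimages of the strata under $x\mapsto j(x,\widetilde S(x))$ form a finite measurable partition of a neighbourhood of $0$. Almost every $x$ is nonzero, is a point of differentiability of $\widetilde S$, and is a density point of the member of the partition containing it.

At a density point every direction $h$ is contingent to that member. Hence $\nabla j(w)(h,\nabla\widetilde S(x)h)$ is tangent to the stratum containing $j(w)$. Let $L\subset N_\Sigma(j(w))$ be an $m$-dimensional subspace. By Lemma 1(a), $\nabla j(w)^{\rm T}L$ is orthogonal to the graph of $\nabla\widetilde S(x)$. By (4) it has dimension $m$, so it is the whole orthogonal complement of this graph. This gives (6). $\square$

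Next we show that the vectors on the right of (6) are almost orthogonal to $w$.

**Lemma 6.** Under (K$_k$),
$$|\langle\zeta,w\rangle|\le o(\|w\|)\,\|\zeta\|\quad\text{as }w\to0,\ w\in Z,\tag{7}$$
uniformly in $\zeta\in\nabla j(w)^{\rm T}N_\Sigma(j(w))$. If the $k$th derivative of $j$ is Lipschitz near $0$, then $o(\|w\|)$ can be replaced by $O(\|w\|^{1+\gamma})$ for some $\gamma\in(0,1]$. If moreover $k=1$, one can take $\gamma=1$.

*Proof.* For $0<\varepsilon\le c$ let $\omega(\varepsilon)$ be the supremum of
$$\frac{|\langle\nabla P(w)^{\rm T}\nu,w\rangle|}{\|\nabla P(w)^{\rm T}\nu\|\,\|w\|}\tag{8}$$
over $0<\|w\|\le\varepsilon$, $\sigma\in\Sigma$ with $\|\sigma-P(w)\|\le\varepsilon\|w\|^k$, and unit vectors $\nu\in N_\Sigma(\sigma)$. We put $\sup\emptyset=0$. The function $\omega$ is nondecreasing and semialgebraic. We claim that $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

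Otherwise we can choose admissible $w,\sigma,\nu$ as semialgebraic functions of $\varepsilon$ so that (8) stays above a positive number. Reparametrize these curves by $\tau=\|w\|$. Then $e=\sigma-P(w)=o(\tau^k)$. The curves $w/\tau$ and $e/\tau^k$ are bounded and semialgebraic, so $\tau(w/\tau)'\to0$ and $\tau(e/\tau^k)'\to0$. Thus
$$w'=w/\tau+o(1),\qquad e'=o(\tau^{k-1}).$$
For small $\tau$ the curve $\sigma$ stays in one stratum, and Lemma 1(a) gives
$$0=\langle\nu,\sigma'\rangle=\langle\nabla P(w)^{\rm T}\nu,w'\rangle+\langle\nu,e'\rangle.$$
After division by $\|\nabla P(w)^{\rm T}\nu\|\ge c\tau^{k-1}$ we see that (8) tends to zero. This contradiction proves the claim. Consequently $\omega(\varepsilon)=O(\varepsilon^\gamma)$ for some $\gamma\in(0,1]$.

For $w\in Z\setminus\{0\}$ put
$$\varepsilon(w)=\max\left\{\|w\|,\ \frac{\|j(w)-P(w)\|}{\|w\|^k},\ \frac{\|\nabla j(w)-\nabla P(w)\|}{\|w\|^{k-1}}\right\}.$$
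This quantity tends to zero, and it is $O(\|w\|)$ if the $k$th derivative is Lipschitz. Let $\zeta=\nabla j(w)^{\rm T}\nu$ with $\nu\in N_\Sigma(j(w))$. By (4),
$$\|\zeta-\nabla P(w)^{\rm T}\nu\|\le2\varepsilon(w)\|\zeta\|/c.$$
Taking $\sigma=j(w)$ in the definition of $\omega$, we get for small $w$
$$|\langle\zeta,w\rangle|\le2\bigl(\omega(\varepsilon(w))+\varepsilon(w)/c\bigr)\|\zeta\|\,\|w\|.$$
This proves the first two assertions.

Finally let $k=1$ and let $\nabla j$ be Lipschitz. Write $\nu=(\eta\lambda^{\rm T},\beta)$ as in Lemma 1(c). If $\beta^i\ne0$, then $b^i(w)=0$, and hence $b^i(0)=0$ for small $w$. So $\langle\beta,b(w)-b(0)\rangle=0$.

Let $\bar\lambda$ be the orthogonal projection of $\lambda$ onto the subspace
$$\{\mu\mid M(0)\mu=0,\ \operatorname{supp}\mu\subset\operatorname{supp}\lambda\}.$$
There are finitely many supports and $M(w)\lambda=0$. Hence $\|\lambda-\bar\lambda\|=O(\|M(0)\lambda\|)=O(\|w\|)$, uniformly in $\lambda$. By (2), $\langle\eta,M(w)\bar\lambda\rangle=0$. Therefore
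$$\langle\nu,j(w)-j(0)\rangle=\langle\eta,(M(w)-M(0))(\lambda-\bar\lambda)\rangle=O(\|w\|^2)\|\nu\|.$$
It remains to use $j(w)-j(0)-\nabla j(w)w=O(\|w\|^2)$ and $\|\nu\|\le2\|\zeta\|/c$. $\square$

The main result now follows.

**Theorem 7.** Let the data map be of class $C^k$ and satisfy (K$_k$) at $(x_0,y_0)$.

(i) Every Lipschitz selection of $S$ through $(x_0,y_0)$ is semismooth at $x_0$.

(ii) If the $k$th derivative of the data map is Lipschitz near $(x_0,y_0)$, every such selection is semismooth of some order $\gamma>0$. If moreover $k=1$, it is strongly semismooth.

(iii) The set $Z$ is semismooth\* at $(x_0,y_0)$. So is $\operatorname{gph}S$, if Slater's condition holds or the $g^i$ are strictly convex in $z$.

*Proof.* Let $\widetilde S$ be a Lipschitz selection and $w=(x,\widetilde S(x))$. For the vector $\zeta$ on the left of (6),
$$\langle\zeta,w\rangle=\langle\xi,\widetilde S(x)-\nabla\widetilde S(x)x\rangle,\qquad\|\zeta\|=O(\|\xi\|),\qquad\|w\|=O(\|x\|).$$
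Given $\varepsilon>0$, Prop. 5 and Lemma 6 thus yield
$$\|\widetilde S(x)-\nabla\widetilde S(x)x\|\le\varepsilon\|x\|$$
for almost all $x$ in an open ball around $0$. The sets $\partial\widetilde S(x)h$ do not change when a null set is omitted in the construction of the generalized Jacobian (Clarke, 1983, Prop. 2.6.4). Taking limits and convex combinations, we obtain $\|\widetilde S(x)-Vx\|\le\varepsilon\|x\|$ for all $x$ in the ball and all $V\in\partial\widetilde S(x)$. Together with Prop. 4 this proves (i). The same argument with the rates in Lemma 6 proves (ii).

For small $w\in Z\setminus\{0\}$, inequality (4) shows that $\nabla j(w)^{\rm T}$ annihilates no nonzero element of $N_\Sigma(j(w))$. Hence $N_Z(w)\subset\nabla j(w)^{\rm T}N_\Sigma(j(w))$ (Rockafellar and Wets, 1998, Thm. 6.14), and (7) gives (iii). $\square$

By Prop. 2(a), Theorem 7 contains Theorem 4 of Outrata (1996). Under canonical perturbations no condition on the derivatives has to be checked at all.

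**Corollary 8.** Let $j\in C^1$ and let Slater's condition hold. Suppose that the QVI with the data $F-q$, $G-p$ has a Lipschitz selection $\widehat S(x,p,q)$ near $(x_0,0,0)$ with value $y_0$ there. Then $\widehat S$ is semismooth at $(x_0,0,0)$, and $\widehat S(\cdot,0,0)$ is semismooth at $x_0$. Both are strongly semismooth if $\nabla j$ is locally Lipschitz.

*Proof.* Apply Prop. 2(b) and Theorem 7 with the parameter $(x,p,q)$. Composition with an affine map preserves semismoothness and strong semismoothness (Facchinei and Pang, 2003, Prop. 7.4.4). $\square$

The constant rank theorems quoted in Section 1 remain applicable when $(p,q)$ is appended to the parameter, so their hypotheses imply those of Corollary 8. Example 1 below shows that the corollary also covers solutions which are not piecewise smooth.

*Remark.* Parts (i) and (ii) of Theorem 7, except for strong semismoothness, extend to constraints $G(x,y,z)\in K$. Here $K\subset\mathbb R^s$ is closed, convex and semialgebraic, for example a second-order or semidefinite cone, and $G$ is $C^1$ in $z$. One takes
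$$\Sigma=\operatorname{cl}\Bigl\{(M,b)\Bigm| M^0+\sum_{i\ge1}\mu^iM^i=0\ \text{ for some }\mu\in N_K(b)\Bigr\}.$$
The proofs need only that $\Sigma$ is closed and semialgebraic, has codimension at least $m$, and contains $j(\operatorname{gph}S)$. The codimension bound follows from $\dim\operatorname{gph}N_K=s$. For the inclusion, let $y\in S(x)$ and minimize
$$\langle F(x,y),z\rangle+\|z-y\|^2+t\operatorname{dist}^2(G(x,y,z),K)$$
over $\|z-y\|\le1$. As $t\to\infty$, the minimizers $z_t$ tend to $y$. Their stationarity conditions, with $b=\operatorname{Proj}_KG(x,y,z_t)$, give points of $\Sigma$ tending to $j(x,y)$.

## 4 NECESSITY AND GENERICITY

No weaker condition on the derivatives of order at most $k$ can give Theorem 7(iii). This converse concerns the semismooth\* property, since a degenerate problem may have no Lipschitz selection at all.

**Theorem 9.** Let $P:\mathbb R^{n+m}\to\mathbb E$ be a polynomial of degree at most $k$ with $P(0)\in\Sigma$. The following assertions are equivalent.

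(a) $P$ satisfies (K$_k$).

(b) For every QVI whose data map is $C^k$ and has the Taylor polynomial $P$, the set $Z$ is semismooth\* at $0$.

(c) For every such QVI with constraints strictly convex in $z$, the set $\operatorname{gph}S$ is semismooth\* at $0$.

*Proof.* The proof of Theorem 7(iii) uses only $0\in Z$ and gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) follows from $\operatorname{gph}S=Z$.

Suppose that (a) fails. Take sequences satisfying (3) and put $\tau_i=\|w_i\|$. After arbitrarily small changes of $\sigma_i$ and $\nu_i$, we may assume that $\nu_i\in\widehat N_\Sigma(\sigma_i)$. We may also assume $\tau_{i+1}<\tau_i/4$. Set
$$e_i=\sigma_i-P(w_i)=o(\tau_i^k),\qquad a_i=i^{-1}\tau_i^{k-2}w_i-\nabla P(w_i)^{\rm T}\nu_i=o(\tau_i^{k-1}).$$
Let $\chi$ be a smooth function, equal to $1$ near $0$ and supported in the ball of radius $1/2$. Define
$$j(w)=P(w)+\sum_i\chi\Bigl(\frac{w-w_i}{\tau_i}\Bigr)\bigl(e_i+\langle a_i,w-w_i\rangle\nu_i\bigr).$$
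The summands have disjoint supports, and the derivatives of order $l\le k$ of the $i$th summand are $o(\tau_i^{k-l})$. Hence $j$ is $C^k$ and has the Taylor polynomial $P$. Moreover,
$$j(w_i)=\sigma_i,\qquad\nabla j(w_i)^{\rm T}\nu_i=i^{-1}\tau_i^{k-2}w_i.$$
The inclusion $\nabla j(w)^{\rm T}\widehat N_\Sigma(j(w))\subset\widehat N_Z(w)$ holds at every $w\in Z$. Thus $w_i\in\widehat N_Z(w_i)$, and $Z$ is not semismooth\* at $0$.

Finally, $j=(M,b)$ is the data map of the QVI with
$$F=M^0,\qquad g^i(x,y,z)=b^i(x,y)+\langle M^i(x,y),z-y\rangle+\|z-y\|^2.$$
These constraints are strictly convex in $z$, so (c) fails. $\square$

We next show that violations of (K$_k$) are exceptional. Every perturbation $(\Delta M,\Delta b)$ of the data map is realized by a QVI of our class, namely by
$$F+\Delta M^0,\qquad g^i+\Delta b^i+\langle\Delta M^i,z-y\rangle.\tag{9}$$

**Theorem 10.** (a) Let $P$ be a polynomial of degree at most $k$ with $P(0)\in\Sigma$. The homogeneous polynomials $Q$ of degree $k$ for which $P+Q$ violates (K$_k$) form a nowhere dense semialgebraic set.

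(b) Among the polynomials of degree at most $k$ with a prescribed value in $\Sigma$ at $0$, those violating (K$_k$) form a semialgebraic set of codimension at least $k$.

(c) Let $j\in C^{n+1}$. For almost all constant $(\Delta M,\Delta b)$, the QVI (9) satisfies (K$_1$) at every Fritz John point. Each locally Lipschitz selection of its solution map on an open set is then strongly semismooth at every point.

*Proof.* (a) The exceptional set is semialgebraic. Suppose that it contains an open ball $U$. For $Q\in U$ and $\tau\in(0,1)$ minimize
$$\tau^{-k}\|\sigma-(P+Q)(w)\|+\tau^{1-k}\|\nabla(P+Q)(w)^{\rm T}\nu\|\tag{10}$$
over $\|w\|=\tau$, $\sigma\in\Sigma$ and unit vectors $\nu\in N_\Sigma(\sigma)$. The minimum is attained. For fixed $Q$ it is semialgebraic in $\tau$ and has lower limit zero by (3), so it tends to zero as $\tau\downarrow0$.

Choose minimizers $w,\sigma,\nu$ as semialgebraic functions of $(Q,\tau)$, and put
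$$e=\sigma-(P+Q)(w),\qquad d(Q)=\lim_{\tau\downarrow0}w/\tau,\qquad f=(w/\tau-d,\ e/\tau^k).$$
Then $f(Q,\tau)\to0$ for every $Q\in U$.

By cell decomposition, one member of any finite semialgebraic partition of $U\times(0,1)$ contains a product $U'\times(0,\tau')$ with an open ball $U'$. After shrinking, we may therefore assume that $d$ and $f$ are $C^1$ and that $\sigma$ stays in one stratum.

We claim that $\nabla_Qf(Q,\tau)\to0$ for some $Q\in U$. Let $\varphi$ be a component of $f$, and let $\dot\varphi$ be its partial derivative with respect to one coordinate of $Q$. Suppose that the semialgebraic set where $\lim_{\tau\downarrow0}|\dot\varphi|>0$ has interior points. Then this limit exceeds some $\theta>0$ on a ball, and so $|\dot\varphi|>\theta$ on a product $U'\times(0,\tau')$. For distinct points $Q_1,Q_2\in U'$ on a corresponding coordinate line we get
$$|\varphi(Q_1,\tau)-\varphi(Q_2,\tau)|\ge\theta\|Q_1-Q_2\|\quad(0<\tau<\tau'),$$
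contrary to $\varphi\to0$. Each of these finitely many sets is thus nowhere dense, and the claim follows.

Fix such a $Q$, and let a dot now denote differentiation in a direction $\dot Q$. Then $\dot w=O(\tau)$ and $\dot e=o(\tau^k)$. By Lemma 1(a),
$$0=\langle\nu,\dot\sigma\rangle=\langle\nu,\dot Q(w)\rangle+\langle\nabla(P+Q)(w)^{\rm T}\nu,\dot w\rangle+\langle\nu,\dot e\rangle.$$
Since (10) tends to zero, the last two terms are $o(\tau^k)$. Dividing by $\tau^k$ gives $\langle\bar\nu,\dot Q(d)\rangle=0$, where $\bar\nu=\lim_{\tau\downarrow0}\nu$. Both $d$ and $\bar\nu$ are unit vectors, so the choice $\dot Q(u)=\langle d,u\rangle^k\bar\nu$ yields a contradiction.

(b) For $k=1$ this is (a). For $k\ge2$, sequences satisfying (3) also satisfy (3) with $k-1$ in place of $k$ and with $P$ truncated at degree $k-1$. Thus truncation maps the exceptional set of order $k$ into that of order $k-1$. By (a), each fibre has positive codimension in the space of homogeneous polynomials of degree $k$. Induction proves (b).

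(c) For each stratum consider the $C^{n+1}$ map $(w,\sigma)\mapsto\sigma-j(w)$, with $\sigma$ in that stratum. By Lemma 1(b), the dimension of its domain exceeds $\dim\mathbb E$ by at most $n$. By Sard's theorem, almost every $\Delta\in\mathbb E$ is a regular value of all these maps.

For such $\Delta$, let $\nu\in N_\Sigma(j(w)+\Delta)$ and $\nabla j(w)^{\rm T}\nu=0$. By Lemma 1(a), $\nu$ annihilates the range of a surjective derivative, so $\nu=0$. As in Prop. 2, this gives (K$_1$) at $w$. Since $j\in C^2$, Theorem 7(ii) applies. $\square$

## 5 APPLICATIONS

We begin with two QVIs which violate the assumptions of Outrata (1996).

*Example 1.* Let $m=3$, $s=2$, and take the parameter $(x,p,q)\in\mathbb R\times\mathbb R^2\times\mathbb R^3$ near $(0,0,(1,1,0))$. Put $u=\exp(-1/x^2)$ and
$$a_1=(1,1,0),\qquad a_2=(1,\ 1+u,\ u\sin(1/x)),$$
with $u=0$ and $a_2=a_1$ at $x=0$. Consider the $C^\infty$ data
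$$F=y-q,\qquad g^i=y^i-p^i+\langle a_i,z-y\rangle,\quad i=1,2.$$
Slater's condition holds at the reference solution $y=0$, but linear independence and the constant rank condition fail. With $r_i=q^i-p^i$, inspection of the three possible supports of the KKT vector gives the unique solution
$$y=q-(\ell,\ \ell+\theta,\ \theta\sin(1/x)),$$
$$\ell=\max\Bigl\{r_1,\frac{r_2}{1+u}\Bigr\},\qquad\theta=\min\Bigl\{(r_2-r_1)^+,\frac{ur_2}{1+u}\Bigr\},$$
where $\theta\sin(1/x)=0$ at $x=0$. This map is Lipschitz, because $\theta$ is Lipschitz and $\theta=O(u)$. By Corollary 8 it is strongly semismooth at the reference point.

On the open set $0<r_2-r_1<ur_1$ we have $\partial y^3/\partial q^2=-\sin(1/x)$. The Jacobians therefore have infinitely many limits at the reference point, so the map is not piecewise $C^1$. Because of the oscillation it is not tame either.

*Example 2.* Let $m=s=1$, $n\ge2$, $F=1$ and $g=z^2-\|x\|^2+r(x,y)$. Here $r\in C^2$ vanishes at $0$ together with its first and second derivatives. At $0$ there is no KKT multiplier. Near $0$, the solution is the unique nonpositive root of $y^2-\|x\|^2+r(x,y)=0$. For $x\ne0$ it lies between $-2\|x\|$ and $-\|x\|/2$, and implicit differentiation shows that it is Lipschitz.

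Here $P=(1,\,2y,\,y^2-\|x\|^2)$, and near $P(0)$ the set $\Sigma$ is given by $M^1\le0$, $b=0$. Along sequences satisfying (3) with $k=2$ we would have $|y|/\|w\|\to1/\sqrt2$. The component $M^1$ of $\sigma$ would then be nonzero. This gives $\nu=(0,0,\pm1)$ and $\|\nabla P(w)^{\rm T}\nu\|=2\|w\|$, contrary to (3). Thus (K$_2$) holds, although (K$_1$) does not, and the solution is semismooth at $0$.

The numerical methods considered by Outrata (1996) extend accordingly. Let $m=n$ and consider the inverse problem $\widetilde S(x)=y_0$ for a Lipschitz selection. Denote by $\partial_B\widetilde S(x)$ the set of limits of Jacobians at points tending to $x$. The Newton method of Qi (1993) is
$$x_{l+1}=x_l-V_l^{-1}(\widetilde S(x_l)-y_0),\qquad V_l\in\partial_B\widetilde S(x_l),\quad l=1,2,\dots\tag{11}$$

**Proposition 11.** Assume (K$_k$), and let all matrices in $\partial_B\widetilde S(x_0)$ be nonsingular. Then (11) converges locally superlinearly to $x_0$. Under the assumption of Theorem 7(ii) the order is at least $1+\gamma$, and the convergence is quadratic if $k=1$.

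*Proof.* By upper semicontinuity of $\partial_B\widetilde S$, the inverses $V_l^{-1}$ exist and are uniformly bounded near $x_0$. Apply Theorem 7 to the identity
$$x_{l+1}-x_0=-V_l^{-1}\bigl(\widetilde S(x_l)-\widetilde S(x_0)-V_l(x_l-x_0)\bigr).\qquad\square$$

In optimization with QVI constraints one minimizes $\Theta(x)=\Phi(x,\widetilde S(x))$ with a continuously differentiable objective $\Phi$. The bundle method of Schramm and Zowe (1992) needs weak semismoothness of $\Theta$ throughout the admissible set. For a data map of class $C^{n+1}$, Theorem 10(c) provides it for almost all constant perturbations in (9) and for every locally Lipschitz selection defined near that set, including at parameters where the constraints degenerate.

## REFERENCES

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry.* Springer, Berlin.

Bochnak, J. and Łojasiewicz, S. (1971) A converse of the Kuiper–Kuo theorem, in *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics **192**, Springer, Berlin, 254–61.

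Bolte, J., Daniilidis, A. and Lewis, A. (2009) Tame functions are semismooth. *Mathematical Programming,* **117**, 5–19.

Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. (2007) Clarke subgradients of stratifiable functions. *SIAM J. Optimization,* **18**, 556–72.

Clarke, F. H. (1983) *Optimization and Nonsmooth Analysis.* Wiley, New York.

Facchinei, F. and Pang, J.-S. (2003) *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York.

Gfrerer, H. and Outrata, J. V. (2021) On a semismooth\* Newton method for solving generalized equations. *SIAM J. Optimization,* **31**, 489–517.

Gfrerer, H. and Outrata, J. V. (2024) On the role of semismoothness in nonsmooth numerical analysis: Theory. arXiv:2405.14637.

Gowda, M. S. (2004) Inverse and implicit function theorems for H-differentiable and semismooth functions. *Optimization Methods and Software,* **19**, 443–61.

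Jongen, H. Th., Jonker, P. and Twilt, F. (1986) Critical sets in parametric optimization. *Mathematical Programming,* **34**, 333–53.

Klatte, D. and Kummer, B. (2005) Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities. *SIAM J. Optimization,* **16**, 96–119.

Kuo, T.-C. (1972) Characterizations of $v$-sufficiency of jets. *Topology,* **11**, 115–31.

Kurdyka, K., Orro, P. and Simon, S. (2000) Semialgebraic Sard theorem for generalized critical values. *J. Differential Geometry,* **56**, 67–92.

Luo, Z.-Q., Pang, J.-S. and Ralph, D. (1996) *Mathematical Programs with Equilibrium Constraints.* Cambridge University Press, Cambridge.

Meng, F., Sun, D. and Zhao, G. (2005) Semismoothness of solutions to generalized equations and the Moreau–Yosida regularization. *Mathematical Programming,* **104**, 561–81.

Outrata, J. V. (1996) Semismoothness in parametrized quasi-variational inequalities, in *System Modelling and Optimization*, Chapman & Hall, London.

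Qi, L. (1993) Convergence analysis of some algorithms for solving nonsmooth equations. *Mathematics of Operations Research,* **18**, 227–44.

Qi, L. and Sun, J. (1993) A nonsmooth version of Newton's method. *Mathematical Programming,* **58**, 353–67.

Ralph, D. and Dempe, S. (1995) Directional derivatives of the solution of a parametric nonlinear program. *Mathematical Programming,* **70**, 159–72.

Robinson, S. M. (1980) Strongly regular generalized equations. *Mathematics of Operations Research,* **5**, 43–62.

Rockafellar, R. T. and Wets, R. J.-B. (1998) *Variational Analysis.* Springer, Berlin.

Schramm, H. and Zowe, J. (1992) A version of the bundle idea for minimizing a nonsmooth function: Conceptual idea, convergence analysis, numerical results. *SIAM J. Optimization,* **2**, 121–52.

Thom, R. (1964) Local topological properties of differentiable mappings, in *Differential Analysis*, Oxford University Press, London, 191–202.

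Trotman, D. J. A. and Wilson, L. C. (1999) Stratifications and finite determinacy. *Proceedings of the London Mathematical Society,* **78**, 334–68.
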